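# Linear Contextual Bandits with Interference and No Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear contextual bandit with interference of Xu, Lu and Song (2024), each unit's optimal action is local, but the learning algorithms pool everyone's data. We ask whether interference itself can do the pooling when each unit sees only its own contexts and rewards. The answer depends on the margin exponent $\gamma$. For $\gamma<1$, we determine the minimax regret on reciprocal networks of bounded degree, up to logarithmic factors, for every population size $N$ and horizon $T$. It is the cost of a cheapest forest in which a link costs $W_{ij}^{-2}$ and a tree of $m$ units costs $(mT)^{(1-\gamma)/2}$. For arbitrary directed networks we determine the long-horizon regret up to constants, and on every strongly connected network it matches that of a central planner. For $\gamma=1$ the conclusion reverses. The regret is of order $N\log T$ regardless of connectivity, while a planner asymptotically pays $O(\log T)$.

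## 1 Introduction

Interference is usually treated as an obstacle to learning, because it mixes the effects of many actions into a single reward. Xu et al. (2024) model this mixing by a known matrix $W$. They show that the action maximizing total reward depends only on the unit's own context and on the sign of its *interference weight*, a column sum of $W$. The optimal policy can thus be executed without coordination. Their algorithms for learning it, however, collect the contexts, actions and rewards of all units.

In many applications no one holds all these data. Neighboring clinics may follow a common protocol without sharing patient records, and the branches of a firm may run promotions on separate systems. If each of $N$ units learns alone, the same lesson is paid for $N$ times. Yet these units are not isolated. Whenever $W_{ij}\neq0$, unit $j$ can move the reward of unit $i$ and so tell it something. This leads to our question: *when can interference replace the central planner?*

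Two features make the question difficult. **First**, a unit can signal only by departing from its best action. Messages are paid for in regret, are corrupted by other spillovers, and travel through a channel whose gain is itself unknown. **Second**, a lower bound must cover every adaptive use of this channel, including information that spreads through ordinary mistakes or through many weak links at once. Our contributions are the following.

- For margin exponent $\gamma<1$, we prove that a network design problem determines the minimax regret without communication, up to logarithmic factors, on reciprocal networks of bounded degree (Theorem 4.3).
- For directed and signed $W$, we find the long-horizon regret up to constants independent of $N$ (Theorem 4.4).
- For $\gamma=1$, we prove that signalling gains at most a constant factor over learning alone. The absence of a planner then costs a factor of order at least $N$ (Theorem 4.5).
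- We show that mean-field interference, in which every link has strength of order $1/N$, permits full pooling at polylogarithmic cost per unit (Theorem 6.1).

## 2 Related Work

### 2.1 Bandits with Interference

Xu et al. (2024) introduced the model used here and state a regret bound of order $\sqrt{NT}\log(NT)$. Other interference models are studied by Agarwal et al. (2024) and Jia et al. (2024). Jamshidi et al. (2025) and Wang et al. (2026) give network-dependent upper and lower bounds, and Gleich et al. (2026) treat unknown networks. In all of these works a single learner controls the population.

For one unit without interference, the dependence of regret on the margin exponent, and the success of greedy play when both arms are useful, are known (Goldenshluger and Zeevi, 2009, 2013; Bastani et al., 2021). We use those ideas for the statistical part of our algorithm.

### 2.2 Cooperation with and without a Channel

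Cooperative bandit algorithms usually exchange messages over a separate channel (Martínez-Rubio et al., 2019; Wang et al., 2020). Signalling through actions goes back at least to Witsenhausen (1968), and information per unit cost was studied by Verdú (1990).

The closest bandit work is Boursier and Perchet (2019), in which players send statistics through deliberate collisions and match the centralized logarithmic regret. Shi et al. (2020) add coding for unobserved collisions, and Bubeck and Budzinski (2020) coordinate without collisions. We borrow the alternation of learning and signalling phases from Boursier and Perchet. In our model the links have unequal prices, so the units must decide with whom to pool. Also, centralized performance turns out to be impossible in the logarithmic regime. We know of no earlier characterization of regret without communication in this model.

Our lower bound combines Borůvka-style merging with the ball-growing idea used in forest problems (Goemans and Williamson, 1995). The mean-field protocol uses bias amplification, as in noisy rumor spreading (Feinerman et al., 2014), and the shared coin of Rabin (1983).

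## 3 Problem Formulation

The same $N\ge2$ units take part in each of $T\ge2$ rounds. In round $t$, unit $i$ observes a context $X_{ti}\in\mathbb R^d$, $d\ge2$, chooses $A_{ti}\in\{0,1\}$, and receives

$$
R_{ti}=\sum_{j=1}^N W_{ij}\,X_{tj}'\beta_{A_{tj}}+\epsilon_{ti}.
$$

We call $X_{tj}'\beta_{A_{tj}}$ the *payoff* of unit $j$. Contexts are i.i.d. from an unknown law. The noises are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$ and are independent of the contexts. The matrix $W$ is known, with $W_{ii}=1$ and $|W_{ij}|\le1$. This is the model of Xu et al. (2024) with a fixed population.

Write $\theta=\beta_1-\beta_0$ and $\omega_i=\sum_jW_{ji}$, and set $\operatorname{sgn}(0)=1$. The expected total reward is $\sum_i\omega_iX_{ti}'\beta_{A_{ti}}$, so an optimal rule for unit $i$ is

$$
\pi_i^*(x)=\mathbf 1\{\operatorname{sgn}(\omega_i)\,x'\theta>0\}.
$$

Let $D_{ti}$ be the payoff of unit $i$ minus its payoff under $\pi_i^*$. The regret is

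$$
\mathrm{Reg}_T=\sum_i|\omega_i|\,r_i,\qquad r_i=\sum_{t=1}^T\mathbb E|D_{ti}|.
$$

A policy is **silent** if $A_{ti}$ depends only on $X_{ti}$, the earlier contexts and rewards of unit $i$, and private or shared random seeds drawn before round 1. The units may agree beforehand on a protocol depending on $W$, $T$ and the constants of Section 4. A **centralized** policy may use all current contexts and all past data.

### 3.1 Offline Estimation

Suppose every unit follows a fixed rule for $n$ rounds, using only its current context and private coins. Unit $i$ regresses its own rewards on its own contexts, separately for each arm:

$$
\Sigma_{ia}=\sum_{t:A_{ti}=a}X_{ti}X_{ti}',\qquad
\hat\beta_{ia}=\Sigma_{ia}^{-1}\sum_{t:A_{ti}=a}X_{ti}R_{ti},\qquad
\hat\theta_i=\hat\beta_{i1}-\hat\beta_{i0}. \tag{1}
$$

Set $\hat\theta_i=0$ if either matrix is singular. The mean spillover enters both fitted intercepts and cancels in the difference.

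### 3.2 Online Algorithm

A unit is *greedy for* $\tilde\theta$ if it uses $\pi_i^*$ with $\tilde\theta$ in place of $\theta$. Put $\Lambda=\log(2NT)$. Below, $C$ denotes a sufficiently large constant and $\eta>0$ is a constant specified in Section 4.

#### 3.2.1 Sending a message

After an initial period, unit $j$ holds a pilot estimate $\hat\theta_j^0$. To *emit* a sign $u\in\{\pm1\}$, it plays the action given by

$$
2A_{tj}-1=u\operatorname{sgn}(X_{tj}'\hat\theta_j^0).
$$

Let $\xi_{tj}$ be independent uniform signs from the shared seed. To send a bit $b\in\{\pm1\}$, unit $j$ emits $b\xi_{tj}$ in prescribed rounds. Unit $i$ decodes the bit as the sign of $W_{ij}\sum_t\xi_{tj}R_{ti}$, summed over those rounds.

Estimates are rounded to a grid in $[-5,5]^d$ of mesh $\eta/(dNT)$. A sum of at most $N$ rounded estimates then takes $O(\Lambda)$ bits. The sender cycles through these bits. By Lemma 4.2 below, a listener needs at most $K/W_{ij}^2$ rounds to decode the message, where $K=C\Lambda^2$.

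#### 3.2.2 Forming cells

Call $W$ *reciprocal* if $|W_{ij}|=|W_{ji}|$ for all $i,j$. Its graph has an edge $\{i,j\}$ whenever $i\ne j$ and $W_{ij}\ne0$, with length

$$
\ell_{ij}=W_{ij}^{-2}\ge1.
$$

A forest $F$ in this graph contains all units, and an isolated unit counts as a tree. We write $V\in F$ for its trees, $|V|$ for the number of units in a tree, and $\ell(\cdot)$ for total length.

Early in the run, messages have no time to cross a large tree. Given a radius $s$, choose in each tree a maximal set of *centers* at pairwise tree distance greater than $s$. Assign each unit to its nearest center, breaking ties by index. The resulting *cells* are subtrees, and each unit is within distance $s$ of its center.

> **Algorithm 1: Silent Linear Contextual Bandits with Interference**
>
> **Input:** a forest $F$ and an initial length $n_0=\lceil C\Lambda\rceil$.
>
> 1. All units play uniformly at random for $n_0$ rounds. Unit $i$ computes $\hat\theta_i^0$ by (1) and sets $\tilde\theta_i=\hat\theta_i^0$.
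> 2. For $n=n_0,2n_0,4n_0,\dots$, until round $T$:
>    - **Data phase** ($n$ rounds). Unit $i$ is greedy for $\tilde\theta_i$. It computes $\hat\theta_i$ from this phase and rounds it.
>    - **Signalling phase** ($n$ rounds). Form cells with $s=n/(2K)$. In each cell, pass partial sums of the estimates to the center, then pass the total back. Units that are not sending remain greedy.
>    - **Update.** Set $\tilde\theta_i$ to the average over the cell of $i$.

## 4 Theory

We first state the assumptions, then analyze estimation and signalling, and finally give the regret bounds. All proofs are in the Appendix.

**Assumption 1** (Boundedness).

- a. The first coordinate of $X$ equals 1, and $\|X\|_\infty\le1$.
- b. $\|\beta_0\|_1,\|\beta_1\|_1\le2$.
- c. All absolute row and column sums of $W$ are at most $L_w$.

**Assumption 2** (Both Arms Are Useful). For each $u\in\{\pm1\}$, $\mathbb E[XX'\mathbf 1\{uX'\theta\ge\delta\}]\succeq\lambda I$.

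**Assumption 3** (Margin Condition). For all $h>0$, $\mathbb P(0<|X'\theta|\le h)\le Mh^\gamma$.

Assumptions 1 and 3 are versions of those in Xu et al. (2024), with an intercept included. Assumption 2 is of the kind used by Goldenshluger and Zeevi (2013). It takes the place of the clipping condition of Xu et al., and it ensures that changing arms has an effect a neighbor can detect.

Fix $0<\gamma\le1$, $0<\delta\le1/4$, $0<\lambda\le1/104$ and $M\ge12$. The numerical restrictions on $\delta,\lambda,M$ make room for our hard instances. Put

$$
\alpha=\frac{1-\gamma}{2},\qquad \eta=\frac{\lambda\delta}{2}.
$$

For a given $W$, let $\mathfrak R_T$ be the minimax regret of silent policies over all context laws and coefficients satisfying Assumptions 1–3. Let $\mathfrak R_T^{\rm cen}$ be its centralized counterpart. Positive constants $c,C$ may change between occurrences. They depend only on $d,\sigma,L_w,\delta,\lambda,M,\gamma$, and on $\omega_0$ or $\rho$ when these appear.

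### 4.1 Error of the Local Estimators

Call a unit *admissible* if it plays uniformly at random or is greedy for some $\tilde\theta$ with $\|\tilde\theta-\theta\|_1\le\eta$.

**Lemma 4.1.** *In the setting of Section 3.1, there are random vectors $e_i$, one for each admissible unit, such that for all $h>0$,*

$$
\mathbb P(\hat\theta_i-\theta\ne e_i)\le Ce^{-cn},\qquad
\mathbb P(\|e_i\|_1>h)\le Ce^{-cnh^2}.
$$

*For every set $S$ of admissible units and all fixed weights $|v_i|\le1$,*

$$
\mathbb E\Big\|\sum_{i\in S}v_ie_i\Big\|_2^2\le \frac{C|S|}{n}.
$$

**Remark.** Interference makes the local estimates dependent. Averaging $m$ of them nevertheless gives mean squared error of order $1/(mn)$.

### 4.2 The Probability of a Decoding Error

**Lemma 4.2.** *Suppose $\|\hat\theta_j^0-\theta\|_1\le\eta$. When unit $j$ emits $u$, its mean payoff is $\bar f+a_ju$, where $\bar f=\mathbb E[X'(\beta_0+\beta_1)]/2$ and $a_j\in[\eta,2]$ is fixed by the pilot. If unit $i$ listens to a bit from $j$ for $L$ rounds, it decodes incorrectly with probability at most $\exp(-cLW_{ij}^2)$, even while other units send their own messages.*

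**Remark.** The listener needs no knowledge of $a_j$, $\bar f$ or the other spillovers.

### 4.3 Regret Bound on Reciprocal Networks

For a price $\kappa>0$, define

$$
\Phi(\kappa)=\min_{F}\Big\{\kappa\big(N+\ell(F)\big)+\sum_{V\in F}(|V|T)^{\alpha}\Big\},
$$

where the minimum is over all forests in the graph of $W$.

**Theorem 4.3** (Forest Formula). *Let $\gamma<1$. Suppose $W$ is reciprocal, every unit has at most $\Delta\ge1$ neighbors, and $|\omega_i|\ge\omega_0>0$ for all $i$. Then for all $N,T\ge2$,*

$$
c\,\Phi\Big(\frac1{\Delta^2\log_2(2N)}\Big)\ \le\ \mathfrak R_T\ \le\ C\,\Phi(\Lambda^3).
$$

*Algorithm 1 with a minimizing forest attains the upper bound.*

**Remark.** For bounded $\Delta$, the regret is $\Phi(1)$ up to logarithmic factors, and those factors affect only the price $\kappa$. It is therefore nearly optimal to split into fixed coalitions. Each coalition pays for a spanning tree and then learns at the centralized rate for its size. No adaptive signalling scheme does substantially better.

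The condition on $\omega_i$ holds with $\omega_0=1$ for nonnegative $W$. The upper bound uses neither $\Delta$ nor $\omega_0$. Its proof also covers $\gamma=0$, where the margin condition is vacuous. On a fixed connected network it then gives $O(\sqrt{NT})$ regret for large $T$, without any data being shared directly.

### 4.4 Regret Bound on Directed Networks

Draw an arrow $j\to i$ when $W_{ij}\ne0$. Let $m_i$ be the number of units with a directed path to $i$, including $i$ itself.

**Theorem 4.4.** *Let $\gamma<1$ and $\Psi=\sum_i|\omega_i|\,m_i^{\alpha-1}$. For every $W$ satisfying Assumption 1c, there is a constant $C_W$ independent of $T$ such that*

$$
c\,\Psi T^\alpha\le\mathfrak R_T\le C\,\Psi T^\alpha+C_W\log^3T.
$$

*Moreover, $\mathfrak R_T^{\rm cen}\ge c\,\|\omega\|_1N^{\alpha-1}T^\alpha$.*

**Remark.** If the graph is strongly connected and $\omega\neq0$, then $m_i=N$ for all $i$, and

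$$
\limsup_{T\to\infty}\mathfrak R_T/\mathfrak R_T^{\rm cen}\le C.
$$

The constant does not depend on $N$ or on how weak the links are.

### 4.5 The Critical Margin

The case $\gamma=1$ includes every problem in which $X'\theta$ has a density bounded by $M/2$.

**Theorem 4.5.** *Let $\gamma=1$. For every $W$ satisfying Assumption 1c with $\min_i|\omega_i|\ge\omega_0>0$,*

$$
cN\log T\le\mathfrak R_T\le CN\log T,\qquad
\mathfrak R_T^{\rm cen}\le C(\Lambda+N\log\Lambda).
$$

*The upper bound on $\mathfrak R_T$ is attained without signalling.*

**Remark.** Now $\liminf_{T\to\infty}\mathfrak R_T/\mathfrak R_T^{\rm cen}\ge cN$. To act well, each unit must learn a real threshold to order $\log T$ bits. The proof shows that its information is bounded by the mistakes made in its neighborhood, including its own. For $\gamma<1$ this cost is negligible beside the polynomial cost of learning alone. For $\gamma=1$ the two costs have the same order.

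## 5 Examples

We evaluate the forest formula on two nonnegative networks of bounded degree.

**Uniform coupling.** Suppose the graph is connected and all links have strength $w$. Each unit is either isolated in $F$ or accounts for at least half an edge. Also $\sum_V(|V|T)^\alpha\ge(NT)^\alpha$. Comparing with the empty forest and a spanning tree gives

$$
\Phi(1)\asymp(NT)^\alpha+N\min\{w^{-2},T^\alpha\}.
$$

Up to logarithms, interference starts to help at $w=T^{-(1-\gamma)/4}$. A path and an expander have the same rate.

**Communities.** Suppose there are $N/m$ connected communities of size $m$, with internal links of strength 1, joined into a connected graph by links of strength $w$. Each community either touches a weak edge of $F$ or is a union of its trees. The same reasoning gives

$$
\Phi(1)\asymp N+(NT)^\alpha+\frac Nm\min\{w^{-2},(mT)^\alpha\}.
$$

Larger communities can profit from weaker bridges.

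## 6 Extension to Dense Networks

In a dense network, many weak links can be used together.

**Theorem 6.1.** *Let $\gamma<1$ and $W_{ij}=\rho/N$ for all $i\ne j$, where $0<\rho\le1$. Then*

$$
c(NT)^\alpha\le\mathfrak R_T\le C\{(NT)^\alpha+N\Lambda^5\}.
$$

**Remark.** A single link has length of order $N^2$, yet full pooling costs only $O(\Lambda^5)$ per unit. Here $\Phi(\kappa)\ge cN\min\{\kappa N^2,T^\alpha\}$. Taking $T^\alpha\asymp N^{1-\alpha}$ shows that the factor $\Delta^{-2}$ in Theorem 4.3 cannot be improved in general, apart from logarithms.

## 7 Summary

Interference can replace a central planner when $\gamma<1$, and a forest problem describes what this costs on sparse reciprocal networks. When $\gamma=1$, it improves on isolated learning by at most a constant. Our results assume a fixed known network and that both arms are useful. We have not determined the exact logarithms in Theorem 4.3, a finite-horizon formula for general dense or directed networks, or the critical rate when some units have $\omega_i=0$ and can signal for free.

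# Appendix

## A Proof of Lemma 4.1: the Local Estimators

**Step 1: Remove the mean spillover.** Let $Y_i$ collect the contexts and actions of unit $i$. The variables $Y_1,\dots,Y_N$ are independent. For an admissible unit, Assumption 2 and $\eta<\delta$ give $\mathbb E\Sigma_{ia}\succeq\lambda nI$. By Hoeffding's inequality applied entrywise, both matrices dominate $\lambda nI/2$ except with probability $Ce^{-cn}$.

On this event put $h_{ti}=(2A_{ti}-1)\Sigma_{i,A_{ti}}^{-1}X_{ti}$, and otherwise put $h_{ti}=0$. These vectors depend only on $Y_i$ and have norm at most $C/n$. Because of the intercept, $\Sigma_{ia}^{-1}\sum_{t:A_{ti}=a}X_{ti}$ is the first basis vector for each $a$. Hence $\sum_th_{ti}=0$.

Let $\varphi_{tj}$ be the payoff of unit $j$ minus its mean. That mean does not depend on $t$. On the same event, $\hat\theta_i-\theta$ therefore equals

$$
e_i:=\sum_th_{ti}\epsilon_{ti}+\sum_{j\ne i}W_{ij}\zeta_{ij},\qquad
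\zeta_{ij}=\sum_th_{ti}\varphi_{tj}.
$$

Given $Y_i$, each coordinate of $e_i$ is a sum of independent centered sub-Gaussian terms with total variance proxy at most $C/n$. This proves both probability bounds.

**Step 2: Average the errors.** Given all the $Y_i$, the Gaussian parts are independent and centered, so they contribute at most $C|S|/n$. The remaining sum is

$$
\zeta=\sum_{i\in S}\sum_{j\ne i}v_iW_{ij}\zeta_{ij}.
$$

Each $\zeta_{ij}$ depends only on $(Y_i,Y_j)$, has mean zero, and satisfies $\mathbb E\|\zeta_{ij}\|_2^2\le C/n$.

Let $\zeta^{(k)}$ be the sum of the terms with $k\in\{i,j\}$. Since $\zeta-\zeta^{(k)}$ does not depend on $Y_k$, the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate, gives $\mathbb E\|\zeta\|_2^2\le\sum_k\mathbb E\|\zeta^{(k)}\|_2^2$.

Let $u_k$ be the sum of $|W_{ij}|$ over the terms of $\zeta^{(k)}$. Then $u_k\le2L_w$ and $\sum_ku_k\le2L_w|S|$. Minkowski's inequality yields

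$$
\mathbb E\|\zeta\|_2^2\le\frac Cn\sum_ku_k^2\le \frac{C|S|}{n}.\qquad\blacksquare
$$

## B Proof of Lemma 4.2: the Decoding Error

The stated mean holds with $a_j=\frac12\mathbb E_X[\operatorname{sgn}(X'\hat\theta_j^0)X'\theta]\le2$. The signs of $X'\hat\theta_j^0$ and $X'\theta$ can differ only if $|X'\theta|\le\eta$. The intercept entry of Assumption 2 gives $\mathbb E|X'\theta|\ge2\lambda\delta$. Thus $a_j\ge\lambda\delta-\eta=\eta$.

Regard $\xi_{tj}$ as drawn in round $t$, since it is not used earlier. Given the past, it is independent of the noise and of the payoff of every unit other than $j$. Therefore

$$
\mathbb E[\xi_{tj}R_{ti}\mid\text{past}]=W_{ij}a_jb.
$$

The variable $\xi_{tj}R_{ti}$ is a Gaussian plus an independent term bounded by $2L_w$. Its centered version is conditionally sub-Gaussian with proxy $\sigma^2+4L_w^2$. By the martingale Chernoff bound, the error probability is at most $\exp\{-LW_{ij}^2\eta^2/(2\sigma^2+8L_w^2)\}$. $\blacksquare$

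## C Proof of Theorem 4.3: the Upper Bound

**Step 1: Control failures.** Apply Lemma 4.1 to each data phase and to the initial period, conditionally on the past. A *failure* is a wrongly decoded bit, an estimate with $\hat\theta_i-\theta\ne e_i$, or an estimate with

$$
\|e_i\|_1>\varepsilon_n:=C\sqrt{\Lambda/n}.
$$

Choose $n_0$ so that $\varepsilon_{n_0}\le\eta/2$. Until the first failure, all pilots and cell averages are within $\eta$ of $\theta$ in $\ell_1$, so both lemmas continue to apply.

With large enough constants, each possible first failure has probability at most $(NT)^{-10}$. There are at most $(NT)^3$ of them, and regret never exceeds $4L_wNT$. All rounds after a failure therefore contribute at most $C$ in expectation.

**Step 2: Bound the cost of signalling.** Each unit sends its partial sum once its children have finished. These transmissions may overlap, so the center has the total within $Ks=n/2$ rounds. On the way back, each unit sends until all its children have decoded, and each child starts forwarding when its own listening time ends. This takes at most another $n/2$ rounds.

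Summed over units, there are at most $2K\ell(F)$ sending rounds per epoch. Each costs at most $4L_w$. Over all epochs, signalling costs at most $C\Lambda^3\ell(F)$. The initial period and the first epoch cost at most $CN\Lambda$.

**Step 3: Bound the cost of greedy play.** A greedy unit errs only if $|X_{ti}'\theta|\le\|\tilde\theta_i-\theta\|_1$. The new context is independent of the past, so

$$
\mathbb E[|D_{ti}|\mid\text{past}]\le M\|\tilde\theta_i-\theta\|_1^{1+\gamma}. \tag{2}
$$

For a cell $G$, Lemma 4.1 bounds the mean squared error of its average, restricted to the event of no failure so far, by $C/(|G|n)$. This includes the rounding error. The next epoch lasts at most $4n$ rounds. By (2) and Jensen's inequality, greedy play by $G$ in that epoch costs at most

$$
Cn|G|\,(|G|n)^{-(1+\gamma)/2}=C(|G|n)^\alpha.
$$

If a tree $V$ is a single cell, this is $C(|V|n)^\alpha$. Suppose instead that it has $k\ge2$ cells, and view its edges as line segments. The open balls of radius $s/2$ about the centers are disjoint, and each contains length at least $s/2$. Hence $kn\le4K\ell(V)$. Also $k\le|V|\le2\ell(V)$. Concavity and $\alpha\le1/2$ give

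$$
\sum_{G\subseteq V}(|G|n)^\alpha
\le k^{1-\alpha}(|V|n)^\alpha
\le(kn)^\alpha|V|^{1-\alpha}
\le4K\ell(V).
$$

Summing over the doubling epochs, and using $\alpha>0$,

$$
\mathrm{Reg}_T\le C\Big\{N\Lambda+\Lambda^3\ell(F)+\sum_{V\in F}(|V|T)^\alpha\Big\}.
$$

Minimizing over $F$ completes the proof. $\blacksquare$

## D Proof of Theorem 4.3: the Lower Bound

We construct a prior that is difficult at every scale, derive a constraint for each set of units, and turn these constraints into a forest.

**Step 1: Construct the instances.** Steps 1 and 2 allow any $\gamma\in(0,1]$ and any $W$ satisfying Assumption 1c. Put $q=2^{-1/\gamma}$. Let $\nu$ be the law on $[0,1/4]$ of

$$
\tau=\frac{1-q}{4}\sum_{k\ge0}b_kq^k,
$$

where the digits $b_k\in\{0,1\}$ are independent and fair. This law has no atoms, and its distribution function at $\tau$ equals $\sum_kb_k2^{-k-1}$.

Fixing the first $k$ digits gives $2^k$ intervals with disjoint interiors, each of length $q^k/4$ and mass $2^{-k}$. If $q^{k+1}<4h\le q^k$, an interval of length $2h$ meets at most three of these interiors. Thus, for all $z$ and $h>0$,

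$$
\nu([z-h,z+h])\le24h^\gamma, \tag{3}
$$

the case $h>1/4$ being trivial.

With probability $1/2$ draw $Z$ from $\nu$, and otherwise draw it uniformly from $\{\pm1/2,\pm1\}$. Let $X$ consist of $1$, $Z$ and $d-2$ independent uniform signs. Set

$$
\beta_0=0,\qquad\beta_1=(-\tau,1,0,\dots,0)',
$$

so that $X'\theta=Z-\tau$ and $|D_{ti}|\le5/4$.

Assumption 1 holds, and (3) gives Assumption 3. For Assumption 2, restrict to $Z\in\{1/2,1\}$ or to $Z\in\{-1/2,-1\}$. The resulting matrices are

$$
\frac18\begin{pmatrix}2&\pm3/2\\ \pm3/2&5/4\end{pmatrix}\oplus\frac14I_{d-2}\ \succeq\ \frac1{104}I.
$$

Fix a silent policy and draw $\tau\sim\nu$. From now on, expectations include this prior. Let $\bar r_i$ be the prior average of $r_i$, and put $\bar r=\sum_i\bar r_i$.

**Step 2: Prove a cut inequality.** Define

$$
p(m)=T^\alpha m^{\alpha-1},\qquad
\mathcal E(S)=\mathbb E\sum_{t}\sum_{i\in S}\Big(\sum_{j\notin S}W_{ij}D_{tj}\Big)^2.
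$$

**Lemma D.1.** *There is a constant $c_0>0$ such that, for every nonempty set $S$ with $\mathcal E(S)\le\sigma^2/16$,*

$$
\bar r_i\ge c_0\,p(|S|)\qquad\text{for all }i\in S.
$$

*When $S$ contains all units, this also holds for centralized policies.*

*Proof.* Take the least $k\ge0$ with $q^k\le\min\{1,\sigma/L_w\}/\sqrt{|S|T}$. Obtain $\tau'$ from $\tau$ by flipping digit $k$. Then $\tau'\sim\nu$ and $|\tau-\tau'|\le q^k/4$.

Let $P_\tau$ be the law of the record consisting of all seeds, all contexts and the rewards of $S$. Let $Q_\tau$ be its law when every unit $j\notin S$ is made to follow $\pi_j^*$. Under both laws, the actions of $S$ are the same functions of the past record and the current contexts.

Given the record before round $t$ and the current contexts, the reward vector of $S$ is Gaussian under $Q_\tau$. Under $P_\tau$ it is a mixture of translates of that Gaussian, with shifts $(\sum_{j\notin S}W_{ij}D_{tj})_{i\in S}$. The chain rule and convexity of relative entropy give

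$$
\mathbb E\,\mathrm{KL}(P_\tau\|Q_\tau)\le\frac{\mathcal E(S)}{2\sigma^2}\le\frac1{32}.
$$

The payoff of a fixed action is 1-Lipschitz in $\tau$. So are the oracle payoffs $\max(Z-\tau,0)$ and $\min(Z-\tau,0)$. Therefore

$$
\mathrm{KL}(Q_\tau\|Q_{\tau'})\le\frac{T|S|L_w^2(\tau-\tau')^2}{2\sigma^2}\le\frac1{32}.
$$

Pinsker's inequality, Jensen's inequality and the triangle inequality now give $\mathbb E\,\mathrm{TV}(P_\tau,P_{\tau'})\le3/8$.

The interval between $\tau$ and $\tau'$ has $\nu$-mass $2^{-k-1}$. Remove the points within $uq^k$ of its endpoints, where $u=192^{-1/\gamma}$. By (3), the remaining set $J$ has mass at least $2^{-k-2}$. For $Z_{ti}\in J$, the two instances have opposite oracle actions, and an error contributes at least $uq^k$ to $|D_{ti}|$.

The contexts of round $t$ are independent of the earlier record. For each value of them with $Z_{ti}\in J$, the two error probabilities therefore sum to at least $1-\mathrm{TV}(P_\tau,P_{\tau'})$. Hence

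$$
r_i(\tau)+r_i(\tau')\ge T\,2^{-k-3}uq^k\,\{1-\mathrm{TV}(P_\tau,P_{\tau'})\}.
$$

Averaging gives $\bar r_i\ge cTq^{k(1+\gamma)}\ge c_0p(|S|)$, by the minimality of $k$. $\square$

Now impose the hypotheses of Theorem 4.3. For each edge $e=\{i,j\}$ define

$$
x_e=\frac{20\Delta}{\sigma^2}\cdot\frac{\bar r_i+\bar r_j}{\ell_e},
\qquad\text{so that}\qquad
\sum_ex_e\ell_e\le C\Delta^2\bar r. \tag{4}
$$

Cauchy–Schwarz and $D_{tj}^2\le\frac54|D_{tj}|$ give $\mathcal E(S)\le(\sigma^2/16)\sum_{e\in\partial S}x_e$, where $\partial S$ is the set of edges leaving $S$. Lemma D.1 thus implies

$$
\text{if }\bar r_i<c_0p(|S|)\text{ for some }i\in S,\text{ then }\sum_{e\in\partial S}x_e\ge1. \tag{5}
$$

**Step 3: Build a forest.** We maintain a partition of the units into *live* and *retired* clusters, together with a set of purchased edges. Initially all clusters are live singletons. Run phases $k=0,\dots,\lfloor\log_2N\rfloor$, maintaining that every live cluster has size at least $2^k$ at the start of phase $k$.

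Call a live cluster $G$ *small* if $|G|<2^{k+1}$. Let $2s_G$ be its distance, in the graph with lengths $\ell_e$, to the nearest other live cluster. This distance may be infinite. Put

$$
B_G=\{v:\operatorname{dist}(v,G)<s_G\}.
$$

By the triangle inequality these balls are pairwise disjoint. Each $B_G\setminus G$ consists of retired units. Classify the small clusters as follows.

1. Type 1: every $i\in G$ has $\bar r_i\ge c_0p(2^{k+3})$.
2. Type 2: $G$ is not of type 1, and $|B_G|>2^{k+3}$.
3. Type 3: all remaining small clusters.

Let $G$ be of type 3. Since $p$ is decreasing, (5) applies to the set $\{v:\operatorname{dist}(v,G)<s\}$ for every $0<s<s_G$. A given edge $e$ leaves this set for values of $s$ of total measure at most $\ell_e$. Integrating (5) over $s$ gives

$$
s_G\le\sum_{e\text{ touching }B_G}x_e\ell_e<\infty.
$$

For each type 3 cluster, purchase a shortest path to a nearest other live cluster. An edge touches at most two balls. By (4), the length purchased in this phase is at most $4\sum_ex_e\ell_e\le C\Delta^2\bar r$.

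Merge the clusters at the two ends of each purchased path. Intermediate units keep their cluster and status. Then retire every small cluster that took part in no merger. Merged clusters have size at least $2^{k+1}$, so the invariant is preserved. After the last phase, every cluster is retired.

Let $F$ be a spanning forest of the purchased graph. Every cluster lies within one tree of $F$, and

$$
\ell(F)\le C\Delta^2\log_2(2N)\,\bar r. \tag{6}
$$

**Step 4: Bound the learning cost of the forest.** Let $o_k$ be the number of units retired by the end of phase $k$, with $o_{-1}=0$. Let $u_k=\#\{i:\bar r_i\ge c_0p(2^{k+3})\}$.

Only clusters of types 1 and 2 are retired. The ball of a type 2 cluster $G$ contains at least $3|G|$ previously retired units. Since the balls are disjoint,

$$
o_k\le\tfrac43o_{k-1}+u_k.
$$

We have $p(2m)\le p(m)/\sqrt2$ and $4/(3\sqrt2)<1$. Multiplying by $p(2^k)$, summing and rearranging gives

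$$
\sum_kp(2^k)o_k\le C\sum_kp(2^k)u_k\le C\bar r.
$$

The last inequality holds because the contribution of unit $i$ is a geometric series whose largest term is at most $8\bar r_i/c_0$.

A cluster retired in phase $k$ satisfies $(|G|T)^\alpha\le|G|\,p(2^k)$. By subadditivity of $m\mapsto m^\alpha$,

$$
\sum_{V\in F}(|V|T)^\alpha\le\sum_G(|G|T)^\alpha\le C\bar r. \tag{7}
$$

Finally, $N$ equals the number of edges of $F$ plus its number of trees, so $N\le\ell(F)+\sum_V(|V|T)^\alpha$. Together with (6) and (7), this gives $\Phi\big(1/(\Delta^2\log_2(2N))\big)\le C\bar r$. The worst-case regret of the policy is at least $\omega_0\bar r$. $\blacksquare$

## E Proof of Theorem 4.4: Directed Networks

**Step 1: Lower bounds.** Let $S$ be the set of units with a directed path to $i$. No arrow enters $S$, so $\mathcal E(S)=0$. Lemma D.1 gives $\bar r_i\ge c_0p(m_i)$. The prior is the same for every $i$, so we may multiply by $|\omega_i|$ and sum. For centralized policies, take $S$ to be the whole population.

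**Step 2: Upper bound.** Modify the signalling phase of Algorithm 1. For each $j$ in turn, forward its rounded estimate along a directed tree spanning the units reachable from $j$. This takes at most $N^2K/w^2$ rounds, where $w$ is the smallest nonzero $|W_{ij}|$. Increase $n_0$ to at least this number.

Unit $i$ now averages $m_i$ estimates. As in Appendix C, its greedy play in the following epoch costs at most $C|\omega_i|m_i^{\alpha-1}n^\alpha$. These terms sum to at most $C\Psi T^\alpha$. Initialization, signalling and failures cost at most $C_W\log^3T$. $\blacksquare$

## F Proof of Theorem 4.5: the Critical Margin

For the lower bound, use the instances of Appendix D with $\gamma=1$. Then $\tau$ is uniform on $[0,1/4]$, and $Z$ has density 2 on that interval. Let $H_{ti}$ contain the seeds and the observations of unit $i$ before round $t$.

**Step 1: Turn a decision rule into an estimator.** Given $H_{ti}$, let $\psi(z)$ be the probability that unit $i$, on seeing $Z_{ti}=z$, plays the arm that is optimal below the threshold. Define

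$$
\hat\tau_{ti}=\int_0^{1/4}\psi(z)\,dz.
$$

The error probability at $z$ is $e(z)=|\psi(z)-\mathbf 1\{z<\tau\}|\in[0,1]$. Put $m=\int_0^{1/4}e(z)\,dz$. Then $|\hat\tau_{ti}-\tau|\le m$. Also $\int_0^{1/4}|z-\tau|e(z)\,dz\ge m^2/4$, since the integral is smallest when the mass of $e$ fills an interval centered at $\tau$. Hence

$$
\mathbb E(\hat\tau_{ti}-\tau)^2\le2\,\mathbb E|D_{ti}|. \tag{8}
$$

**Step 2: Bound information by mistakes.** Let $\mu_{ti}=R_{ti}-\epsilon_{ti}$. Let $\hat\mu_{ti}$ be the mean reward of unit $i$, at the current contexts $X_t$ of all units, if the threshold were $\hat\tau_{ti}$ and every unit played optimally for it. Oracle payoffs are 1-Lipschitz in the threshold, so

$$
(\mu_{ti}-\hat\mu_{ti})^2\le2L_w^2(\hat\tau_{ti}-\tau)^2+2L_w\sum_j|W_{ij}|D_{tj}^2.
$$

The contexts $X_t$ are independent of $(\tau,H_{ti})$, and $\hat\mu_{ti}$ is a function of $(H_{ti},X_t)$. Using $\mathcal N(\hat\mu_{ti},\sigma^2)$ as a reference law, and convexity of relative entropy,

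$$
I(\tau;X_{ti},R_{ti}\mid H_{ti})
\le I(\tau;R_{ti}\mid H_{ti},X_t)
\le\frac{\mathbb E(\mu_{ti}-\hat\mu_{ti})^2}{2\sigma^2}.
$$

Sum over $t$, and use (8), $W_{ii}=1$ and $|D_{tj}|\le5/4$. This gives

$$
I_i:=I(\tau;H_{T+1,i})\le C\sum_j|W_{ij}|\,\bar r_j. \tag{9}
$$

**Step 3: Show that few mistakes require much information.** By (8), some round $t$ has $\mathbb E(\hat\tau_{ti}-\tau)^2\le2\bar r_i/T$. The differential entropy of $\tau$ is $\log(1/4)$, and a Gaussian maximizes entropy for a given second moment. Therefore

$$
I_i\ge\frac12\log\frac{T}{64\pi e\,\bar r_i}.
$$

Average over $i$. By (9), the column sum bound and Jensen's inequality, $y=\bar r/N$ satisfies

$$
\frac12\log\frac{T}{64\pi e\,y}\le Cy.
$$

If $y\le\sqrt T/(64\pi e)$, the left side is at least $\frac14\log T$, so $y\ge c\log T$. Otherwise $y\ge c\log T$ holds directly. Thus $\mathfrak R_T\ge cN\log T$.

**Step 4: Prove the upper bounds.** Run Algorithm 1 with the empty forest. The bounds of Lemma 4.1 for one unit require only that this unit be admissible. Failures can therefore be counted separately for each unit, and $n_0=\lceil C\log(2T)\rceil$ suffices. By (2), every epoch after the first costs at most $C$ per unit. The total is at most $CN\log T$.

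For the centralized bound, use data phases of lengths $n=1,2,4,\dots$. Up to and including the first phase with $n\ge C\Lambda$, unit 1 plays uniformly. The other units are greedy for its estimate from the preceding phase, and act arbitrarily when $n=1$. By Lemma 4.1 and (2), such a phase costs at most

$$
Cn+CNn\,(n^{-1}+e^{-cn})\le C(n+N).
$$

In the next phase all units are greedy for the latest estimate of unit 1, at cost at most $CN$. Afterwards they are greedy for the average of all $N$ estimates from the preceding phase, at cost at most $C$ per phase. Failures are handled as in Appendix C. The total is at most $C(\Lambda+N\log\Lambda)$. $\blacksquare$

## G Proof of Theorem 6.1: Mean-Field Interference

The lower bound follows from Theorem 4.4. For the upper bound we replace the signalling phase of Algorithm 1. Split the units into two groups, each of size at least $N/3$. For a vector $b$ indexed by either group, define

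$$
\mu(b)=\frac\rho N\sum_ja_jb_j,\qquad g=\frac{\rho\eta}{3}\le\mu(\mathbf 1),
$$

with $a_j$ as in Lemma 4.2. Write $\operatorname{clip}$ for truncation to $[-1,1]$.

**Step 1: Transmit an average.** In one *exchange*, the sending group holds values $b_j\in[-1,1]$. For an even number $L$ of rounds, sender $j$ emits independent signs with mean $(-1)^tb_j$. Each receiver follows its fixed greedy rule and computes

$$
y_i=\frac1L\sum_t(-1)^tR_{ti}=\mu(b)+z_i.
$$

The alternating signs cancel all constant means, so $z$ is centered. Given the past, payoffs in the exchange are bounded and independent across units and rounds. Since $\|W\|_{\rm op}\le L_w$, each linear form $v'z$ is sub-Gaussian with proxy $C\|v\|_2^2/L$. For $L$ a sufficiently large multiple of $\Lambda^2$, with probability at least $1-(NT)^{-10}$,

$$
\max_i|z_i|\le\frac g{16},\qquad |\mu(z)|\le\frac{g\mu_0}{16},\qquad\text{where }\mu_0=(N\Lambda)^{-1/2}.
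$$

Count a violation as a failure. The groups swap roles after each exchange.

**Step 2: Amplify the average.** Let each receiver set $b_i^+=\operatorname{clip}(4y_i/g)$. Write $\mu=\mu(b)$ and suppose $\mu\ge\min\{\mu_0,g/3\}$.

If $\mu\le g/8$, then $\mu\ge\mu_0$ and no value is truncated. Thus $\mu(b^+)\ge4\mu-\mu_0/4\ge2\mu$. If $\mu>g/8$, every $y_i$ is at least $\mu/2$, and so $\mu(b^+)\ge\min\{2\mu,g\}$.

After $O(\Lambda)$ exchanges we therefore have $\mu\ge g$. Negative initial values are symmetric.

**Step 3: Reach agreement.** Run $O(\Lambda)$ further exchanges with $b_i^+=\operatorname{sgn}(y_i-\chi g/2)$, where $\chi$ is a fresh shared uniform sign each time.

One of the thresholds $\pm g/2$ is at distance at least $g/2$ from $\mu$. It is chosen with probability at least $1/2$, and then the receivers agree. If $|\mu|\ge g$, all receivers adopt $\operatorname{sgn}\mu$. Unanimity gives $|\mu|\ge g$ and therefore persists.

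Except with probability $(NT)^{-10}$, which we also count as a failure, all units end with the same sign. This sign is that of the initial $\mu$ whenever the latter has magnitude at least $\min\{\mu_0,g/3\}$. We call Steps 2 and 3 together a *vote*.

**Step 4: Pool by bisection.** Let $\bar\theta=\sum_ja_j\hat\theta_j/\sum_ja_j$, with sums over the first group. The weights lie in $[\eta,2]$ and are fixed before the data phase. By Lemma 4.1, the mean squared error of $\bar\theta$, restricted to the event of no failure, is at most $C/(Nn)$.

To compare coordinate $l$ of $\bar\theta$ with a common number $v$, start a vote from

$$
b_j=\operatorname{clip}\Big(\frac{\hat\theta_{jl}-v}{3\varepsilon_n}\Big),
$$

where $\varepsilon_n$ is the bound on local errors from Appendix C. If $|v-\theta_l|\ge2\varepsilon_n$, all the $b_j$ have the sign of $\bar\theta_l-v$ and magnitude at least $1/3$. Otherwise none is truncated, and $\mu(b)=\mu(\mathbf 1)(\bar\theta_l-v)/(3\varepsilon_n)$. In both cases the vote is correct whenever

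$$
|\bar\theta_l-v|\ge\frac{3\varepsilon_n\mu_0}{g}=\frac{C}{\sqrt{Nn}}.
$$

Bisect $[-5,5]$ using $O(\Lambda)$ votes for each coordinate. The retained interval always lies within distance $C/\sqrt{Nn}$ of $\bar\theta_l$, in the sense that it contains a point this close. All units thus obtain a common estimate within $C/\sqrt{Nn}$ of $\bar\theta$.

The procedure takes $O(\Lambda^4)$ rounds. Take $n_0=\lceil C\Lambda^4\rceil$, so that it fits in every signalling phase and its output keeps the units admissible. Initialization and signalling then cost at most $CN\Lambda^5$. By (2), greedy play in the following epoch costs at most $C(Nn)^\alpha$, and these terms sum to at most $C(NT)^\alpha$. Failures contribute at most $C$, as in Appendix C. $\blacksquare$
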